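# How Much Strength Can the Joint Fairness Model Borrow? A Sharp Effective Sample Size for Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Summary.** The joint fairness model (JFM) fits one logistic regression per group, weights the groups equally, and links the fits by fairness and similarity penalties. We determine how much it can borrow when its $K$ groups share one distribution. We assume standard Gaussian features, a dimension $p$ of smaller order than the smallest group size $n$, and a growing number of nonzero coefficients that are not too small. The worst-group squared error is then asymptotically at least $D/n_{\rm eff}$, where $D$ is the effective dimension of the lasso and

$$\frac1{n_{\rm eff}}=\frac{R^2}{n_{\rm Kish}}+\frac{1-R^2}{N}.$$

Here $N$ is the total sample size, $n_{\rm Kish}$ is Kish's effective sample size, and $R^2$ is the fraction of outcome variance explained by the features. The bound holds simultaneously for all hyperparameters and for all fairness and similarity penalties, convex or not, that depend only on between-group differences. The JFM attains it under a dimension condition, which for dense coefficients is $p\gg\sqrt n$. Unlimited majority data therefore raise the worst-group effective sample size only to $K^2n/R^2$. The factor $1/R^2$ comes entirely from the fairness penalty, which acts as a control variate.

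**Key words:** algorithmic fairness; effective sample size; fused lasso; joint estimation; lower bound.

## 1. Introduction

### 1.1 Applied Context

Clinical risk models are often trained on cohorts in which some patient groups are small. Do et al. (2021) met this problem in predicting COVID-19 mortality. Their cohort contained 5,905 patients aged 50–64 but only 929 aged 85 or more. Their JFM gives each group its own logistic regression and the same total weight. One penalty pulls the coefficient vectors together. A second pulls together the groups' mean scores among cases and among controls, as a convex substitute for equalized odds (Hardt et al., 2016).

An investigator who cannot recruit more patients from a small group can often obtain more records from the large ones. We ask what those records are worth to the JFM. The cleanest test is the case in which all groups share one distribution, so that every record is relevant to every group. A limit in this case also limits any guarantee that is uniform over a family of models containing it.

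### 1.2 Existing Approaches

The JFM combines the fairness penalty of Bechavod and Ligett (2017) with fusion across groups, as in Danaher et al. (2014). For fixed dimension, Do et al. (2021, Theorem 4.1) state a limit law at the rate $\sqrt n$, where $n$ is the smallest group size. They allow other groups to grow faster but do not quantify the benefit.

For equally weighted pairwise fusion in linear regression, Li and Li (2026) prove upper bounds in terms of the smallest sample size, with a matching minimax rate when the sizes are equal. Their estimator has no fairness penalty. The variance cost of weighting a pooled estimator is classical (Kish, 1965), and Fallah et al. (2025) study it for a single predictor trained on a weighted group loss. Blum and Stangl (2020) and Maity et al. (2021) show that fairness constraints can improve accuracy by correcting bias in the training data. The gain found here occurs with unbiased data and is a reduction in variance.

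Three earlier ideas enter our proofs. Lower bounds for convex estimators that allow data-driven tuning were developed by Bellec (2018). Measuring lasso risk by the distance from a Gaussian vector to a scaled subdifferential follows Amelunxen et al. (2014) and Oymak and Hassibi (2016). Reducing variance by projecting out auxiliary statistics is the principle of regression estimation in surveys (Cochran, 1977). To our knowledge, earlier work neither identifies the best error of the JFM nor shows that its fairness penalty removes a fixed fraction of the cost of weighting.

In this paper, we obtain that error, including its leading constant, for identically distributed groups with Gaussian features. Section 2 defines the estimators. Section 3 gives the lower bound, the tuning that attains it, and a separate bound for the minority group alone. Section 4 evaluates the formula numerically, and Section 5 discusses its scope. Proofs are in the Appendices.

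## 2. Problem Formulation

Observation $i$ consists of an outcome $y_i\in\{0,1\}$ and a vector $X_i=(1,x_i)\in\mathbb R^{p+1}$, whose intercept coordinate has index $0$. Group $k$ has index set $S_k$ and size $n_k$. Put $n=\min_k n_k$ and $N=\sum_k n_k$. The *cell* $S_{ky}$ contains the members of group $k$ with outcome $y$, and $\bar X_{ky}$ is their mean feature vector.

Write $\beta_k=(b_k,\theta_k)$, and let $L_k$ be the average negative logistic log-likelihood of group $k$. For deterministic weights $w_k>0$ summing to one, consider

$$\underset{\beta_1,\dots,\beta_K}{\text{minimize}}\quad \sum_k w_kL_k(\beta_k)+\mathcal P_{\rm F}+\mathcal P_{\rm Sim}+\mathcal P_{\rm Sp}. \tag{1}$$

For a fixed set $\mathcal Y\subseteq\{0,1\}$, we call the quantities $\bar X_{jy}^T\beta_j-\bar X_{ky}^T\beta_k$ with $y\in\mathcal Y$ the *gaps*. The JFM penalties are

$$\begin{gathered}
\mathcal P_{\rm F}=\lambda_{\rm F}\sum_{y\in\mathcal Y}\sum_{j<k}\big|\bar X_{jy}^T\beta_j-\bar X_{ky}^T\beta_k\big|,\\
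\mathcal P_{\rm Sim}=\lambda_{\rm Sim}\sum_{j<k}\|\beta_j-\beta_k\|_1,\qquad
\mathcal P_{\rm Sp}=\sum_k\lambda_k\|\theta_k\|_1 .
\end{gathered} \tag{2}$$

Up to scaling, and with the intercept made explicit, the model of Do et al. is the case $w_k=1/K$ and $\mathcal Y=\{0,1\}$. Taking $\mathcal Y=\{1\}$ matches cases only, and taking $\mathcal Y=\emptyset$ removes the fairness penalty.

Our main lower bound covers a larger class. We call penalties *admissible* if they satisfy two conditions.

1. The sum $\mathcal P_{\rm F}+\mathcal P_{\rm Sim}$ depends on the coefficients only through the differences $\beta_j-\beta_k$ and the gaps.
2. $\mathcal P_{\rm Sp}=\sum_{l=1}^p\rho(\theta_{1l},\dots,\theta_{Kl})$, where $\rho$ is a seminorm satisfying $\rho(u)\le\rho(\mathbf 1)\|u\|_\infty$.

The first function need not be convex or continuous, and it may impose hard constraints. Both functions may be chosen with knowledge of the data and the true coefficients. An *admissible fit* is a minimizer of (1), with finite objective value, for some admissible penalties. This class includes cross-validated and oracle-tuned JFMs. It also includes the $L_2$ fairness, $L_2$ similarity and group lasso variants proposed by Do et al.

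## 3. Asymptotic Properties of the JFM Estimates

We let $n\to\infty$ with $K$ fixed. The weights may vary with $n$, and the group sizes may grow at different rates. Let $\sigma$ denote the logistic function.

*Assumption 1.* All observations are independent and identically distributed, with $x_i\sim N(0,I_p)$ and $P(y_i=1\mid x_i)=\sigma(X_i^T\beta^*)$. Here $\beta^*=(b,\theta)$, and both $b$ and $\gamma=\|\theta\|_2>0$ are fixed.

*Assumption 2.* The vector $\theta$ has $s$ nonzero entries, each at least $c_0/\sqrt s$ in absolute value for a fixed $c_0>0$. Moreover, $s\to\infty$ and $p/n\to0$.

Let $H=E\{\sigma'(X^T\beta^*)XX^T\}$ be the information matrix. We measure the error $\Delta_k=\hat\beta_k-\beta^*$ by $\|\Delta_k\|_H^2=\Delta_k^TH\Delta_k$. To leading order, this is twice the excess log loss. Define

$$\kappa=E\,\sigma'(X^T\beta^*),\qquad \pi_y=P(y_i=y),\qquad R^2=\frac{\operatorname{Var}\{E(y\mid x)\}}{\operatorname{Var}(y)}=1-\frac{\kappa}{\pi_0\pi_1}\in(0,1).$$

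The effective sample size is given by

$$\frac1{n_{\rm eff}}=\frac{1-q}{n_{\rm Kish}}+\frac qN,\qquad \frac1{n_{\rm Kish}}=\sum_k\frac{w_k^2}{n_k},\qquad q=\sum_{y\in\mathcal Y}\frac{\kappa}{\pi_y}. \tag{3}$$

Thus $q=1-R^2$ when $\mathcal Y=\{0,1\}$, $q=(1-R^2)\pi_0$ when $\mathcal Y=\{1\}$, and $q=0$ when $\mathcal Y=\emptyset$.

With $v=(0,\operatorname{sign}\theta)$ and $Z\sim N(0,1)$, the effective dimension is

$$D=\min_{t\ge0}D(t),\qquad D(t)=s+t^2\kappa\,v^TH^{-1}v+(p-s)E(|Z|-t)_+^2 .$$

We have $s\le D\le p$, so $D=p$ for dense coefficients. Let $t^*$ attain the minimum, and set

$$r^2=D/n_{\rm eff}.$$

Since $n\le n_{\rm Kish}\le n_{\rm eff}\le N$, we have $r\to0$.

### 3.1 A Lower Bound for All Admissible Penalties

**Theorem 3.1.** *Under Assumptions 1 and 2, fix $\delta>0$ and $M<\infty$. With probability tending to one, every admissible fit with $\max_k\|\Delta_k\|_H\le Mr$ satisfies*

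$$\Big\|\sum_kw_k\Delta_k\Big\|_H\ge(1-\delta)r .$$

*In particular, with probability tending to one, every admissible fit has $\max_k\|\Delta_k\|_H\ge(1-\delta)r$.*

Proof: See Appendix 2.

The form of (3) has a simple explanation. When the optimality conditions are summed over groups, the similarity penalty cancels. The fairness penalty leaves a shift of the weighted residuals that is constant on each cell and sums to zero within each outcome class. The best such shift replaces every cell mean by the corresponding class mean. A fraction $1-R^2$ of the residual variance lies between outcome classes, and this fraction is pooled over all $N$ observations. The remaining fraction lies within classes and keeps the full cost of weighting.

### 3.2 Attaining the Bound

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\mathcal Y=\emptyset$ or $sr^2\to\infty$. There are deterministic hyperparameters in (2) such that, with probability tending to one, (1) has a minimizer and every minimizer has $\hat\beta_1=\dots=\hat\beta_K$. These minimizers satisfy*

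$$\|\Delta_k\|_H^2=(1+o_P(1))\,D/n_{\rm eff}.$$

*(b) Without the extra condition in (a), the same conclusion holds after $\mathcal P_{\rm F}$ is replaced by a linear function of the gaps whose coefficients depend on the data and on $\beta^*$.*

Proof: See Appendix 3.

Theorem 3.1 is therefore sharp over the admissible class throughout Assumptions 1 and 2. The tuning in (a) takes $\lambda_{\rm F}$ and $\lambda_{\rm Sim}$ large enough to act as constraints. Its lasso penalty depends on population quantities, except in the dense case, where it is zero. With dense coefficients and equal weights, (a) applies whenever $\sqrt n\ll p\ll n$.

A dimension condition is needed for this tuning, as the next result shows.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, with $K\ge2$ and $\mathcal Y\ne\emptyset$. For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$ and with probability at least $1-\delta$, every common coefficient vector $\beta$ with zero gaps satisfies $\|\beta-\beta^*\|_H^2\ge c_\delta/p$.*

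Proof: See Appendix 3.

If $s\asymp p$ and $sr^2\to0$, this error is of larger order than $r^2$.

### 3.3 Consequences for an Under-represented Group

Two benchmarks follow from the theorems. Taking $K=1$ and $\mathcal Y=\emptyset$ shows that an optimally tuned separate lasso has squared error $(1+o_P(1))D/n_k$ in group $k$. Taking $w_k=n_k/N$ gives $n_{\rm eff}=N$. Equal weights behave differently.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, with $w_k=1/K$, $n_K=n$, and $n_k/n\to\infty$ for $k<K$. Then $n_{\rm eff}\sim K^2n$ if $\mathcal Y=\emptyset$, and $n_{\rm eff}\sim K^2n/R^2$ if $\mathcal Y=\{0,1\}$. In the latter case, for each $\delta>0$ and with probability tending to one, every admissible fit satisfies*

$$\sum_k\|\Delta_k\|_H\ge(1-\delta)\sqrt{R^2D/n}. \tag{4}$$

Proof: The expressions for $n_{\rm eff}$ follow from (3), and they give $Kr\sim\sqrt{R^2D/n}$. If the sum in (4) is below $Kr$, apply Theorem 3.1 with $M=K$. ∎

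Inequality (4) describes a trade-off between groups. Suppose the large groups retain errors of the order of their separate fits. Then the minority's squared error can fall below that of its separate fit by a factor of at most $1/R^2$, asymptotically. The fit in Theorem 3.2 achieves the factor $K^2/R^2$, but it gives every large group the minority's error.

One might hope to improve the minority's rate by giving up on the other groups altogether. For the JFM penalties, this also fails when $s\asymp p$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $w_k=1/K$, $n_K=n$, and $(p\log n_k)/n_k=o(s/n)$ for every $k<K$. There is $c>0$, depending only on $K,b,\gamma,c_0$, with the following property. With probability tending to one, for all hyperparameters in (2), every minimizer of (1) satisfies*

$$\|\Delta_K\|_H^2\ge c\,s/n .$$

Proof: See Appendix 4.

## 4. Numerical Illustration

Table 1 evaluates (3) for two groups, with 500 observations in the smaller one. The entries are values of the asymptotic formula, not simulation results.

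**Table 1.** Effective sample size $n_{\rm eff}$. The three middle columns use equal weights.

| Majority size | No fairness penalty | Both gaps, $R^2=0.5$ | Both gaps, $R^2=0.2$ | Weights $n_k/N$ |
|---:|---:|---:|---:|---:|
| 500 | 1,000 | 1,000 | 1,000 | 1,000 |
| 5,000 | 1,818 | 2,733 | 3,915 | 5,500 |
| 50,000 | 1,980 | 3,811 | 8,559 | 50,500 |
| $\infty$ | 2,000 | 4,000 | 10,000 | $\infty$ |

Without the fairness penalty, a majority ten times the size of the minority already supplies nearly all of the available gain. The penalty raises this ceiling, and it does so most when the outcome is hard to predict.

## 5. Conclusions and Discussion

Under our assumptions, equal group weights cap the worst-group accuracy of the JFM, and no admissible penalty lifts the cap. The fairness penalty is nevertheless useful when there is no population disparity to correct. Under the condition of Theorem 3.2(a), it removes exactly the fraction $1-R^2$ of the excess error caused by weighting. Weights proportional to the group sizes remove all of that excess.

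These are limits of the objective (1) for identically distributed groups. Equal weights may still be preferable when the groups differ. Our results concern estimation error and do not assert that matching mean scores equalizes error rates. They require standard Gaussian features and $p=o(n)$. We have not determined the best constant in Theorem 3.3, or the best error of the penalties (2) when $\mathcal Y\neq\emptyset$ and $sr^2$ stays bounded.

## Appendix 1. Preliminary Results

Constants $c,C>0$ depend only on $K,b,\gamma,c_0$. Unmarked norms are Euclidean or operator norms. "With high probability" means with probability tending to one. We work on the event, of high probability, that every cell has at least two members.

We use four standard facts. For the first three, see Vershynin (2012); for the fourth, see van der Vaart and Wellner (1996).

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2L^2)\}$. In particular, its variance is $O(L^2)$.
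- For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt m$, except with probability $2\exp(-x^2/2)$.
- For $m\ge d$ i.i.d. vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, the empirical second-moment matrix is within $O_P(\sqrt{d/m})$ of its mean.
- For independent points, not necessarily identically distributed, empirical frequencies are within $o_P(1)$ of their means uniformly over a class of sets of fixed VC dimension.

Let $\mathbf X$ be the design matrix and $\mathbf X_k$ its rows in group $k$. Let $J$ be the support of $\theta$, and put $T=J\cup\{0\}$. Define

$$z_i=x_i^T\theta/\gamma,\qquad U=\operatorname{span}\{(1,0),(0,\theta)\},$$

and let $\mathcal F$ be the sigma-field generated by all pairs $(y_i,z_i)$.

The projections of the $X_i$ onto $U^\perp$ are standard Gaussian on that space and independent of $\mathcal F$. Hence $H$ acts as a fixed positive definite $2\times2$ matrix on $U$, and as $\kappa I$ on $U^\perp$. In particular, $\|\cdot\|$, $\|\cdot\|_H$ and $\|\cdot\|_{H^{-1}}$ are equivalent up to constants. Also, $H$ is block diagonal with blocks $H_T$ and $\kappa I_{p-s}$.

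**Lemma 1.** *With high probability, $\|\mathbf X_k\|^2\le Cn_k$ for all $k$. For any deterministic $\delta_n\to0$,*

$$\max_k\sup_{\|u\|\le\delta_n}\|\nabla^2L_k(\beta^*+u)-H\|=o_P(1).$$

*Proof.* The first claim is the Gaussian singular value bound. At $u=0$, the second follows from the second-moment bound for the vectors $\sigma'(X_i^T\beta^*)^{1/2}X_i$.

Fix $\alpha,\eta\in(0,1)$. The singular value bound and a union bound over subsets $B\subset S_k$ give, with high probability,

$$\max_{|B|\le\alpha n_k}\|\mathbf X_B\|^2/n_k\le C\{\alpha\log(3/\alpha)+p/n_k\}.$$

If $\|u\|\le\delta_n$, the set $B=\{i\in S_k:|X_i^Tu|>\eta\}$ has at most $Cn_k\delta_n^2/\eta^2\le\alpha n_k$ members for large $n$. Since $|\sigma'(a+t)-\sigma'(a)|\le\min(1,|t|)$, the Hessians at $\beta^*+u$ and $\beta^*$ differ by at most

$$C\{\eta+\alpha\log(3/\alpha)+p/n_k\}.$$

Let $\alpha$ and $\eta$ decrease to zero. ∎

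Put $\mu_i=\sigma(X_i^T\beta^*)$, and define $\varepsilon_i=w_k(y_i-\mu_i)/n_k$ for $i\in S_k$. Then

$$\sum_kw_k\nabla L_k(\beta^*)=-\mathbf X^T\varepsilon .$$

Let $\mathcal A\subset\mathbb R^N$ consist of the vectors that are constant on each cell, vanish on outcome classes outside $\mathcal Y$, and sum to zero over each class. Its dimension is $m=|\mathcal Y|(K-1)$, and

$$\mathbf X^T\mathcal A=\operatorname{span}\{\bar X_{jy}-\bar X_{ky}:j<k,\ y\in\mathcal Y\}. \tag{5}$$

Let $a^*$ be the orthogonal projection of $\varepsilon$ onto $\mathcal A$. Set $\varepsilon^\circ=\varepsilon-a^*$ and $\tau=\|\varepsilon^\circ\|$.

**Lemma 2.** $\tau^2=(\kappa/n_{\rm eff})\{1+O_P(n^{-1/2})\}$.

*Proof.* On each class in $\mathcal Y$, the vector $a^*$ equals the cell mean of $\varepsilon$ minus its class mean. Therefore

$$\tau^2=\|\varepsilon\|^2-\sum_{y\in\mathcal Y}\sum_k\frac{(\sum_{i\in S_{ky}}\varepsilon_i)^2}{|S_{ky}|}+\sum_{y\in\mathcal Y}\frac{(\sum_k\sum_{i\in S_{ky}}\varepsilon_i)^2}{\sum_k|S_{ky}|}.$$

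We have $E(y_i-\mu_i)^2=\kappa$ and $E\{(y_i-\mu_i)\mathbb I(y_i=y)\}=(2y-1)\kappa$. Up to factors $1+O_P(n^{-1/2})$, the three terms are thus

$$\kappa/n_{\rm Kish},\qquad \kappa q/n_{\rm Kish},\qquad \kappa q/N .$$

Since $1-q\ge R^2>0$, the subtraction preserves the order of the relative error. ∎

Choose an orthonormal basis $Q_1$ of $\mathcal A$ that depends only on the outcomes, and let $Q=(\varepsilon^\circ/\tau,Q_1)$. The columns of $Q$ are orthonormal and $\mathcal F$-measurable.

**Lemma 3.** *On an extension of the probability space, $\mathbf X^TQ=G+W$. Here $G=(G_0,G_1)$ is a $(p+1)\times(1+m)$ standard Gaussian matrix independent of $\mathcal F$. The columns of $W$ lie in $U$, and $\|W\|=O_P(1)$.*

*Proof.* Given $\mathcal F$, the projections of the columns of $\mathbf X^TQ$ onto $U^\perp$ are independent and standard Gaussian on that space. Add independent standard Gaussian components in $U$ to obtain $G$. It remains to show that $\mathbf 1^Ta$ and $z^Ta$ are $O_P(1)$ for every column $a$ of $Q$.

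For a column of $Q_1$, the class sums vanish. Thus $\mathbf 1^Ta=0$ and

$$z^Ta=\sum_ia_i\{z_i-E(z_i\mid y_i)\}.$$

Given the outcomes, this sum has mean zero and bounded variance.

Next, $\mathbf 1^T\varepsilon$ and $z^T\varepsilon$ have mean zero and variance $O(1/n_{\rm Kish})$. Also $\|a^*\|\le\|\varepsilon\|=O_P(n_{\rm Kish}^{-1/2})$, so the bound for $Q_1$ gives the same order for $\mathbf 1^Ta^*$ and $z^Ta^*$. By Lemma 2, $\tau\ge c\,n_{\rm Kish}^{-1/2}$ with high probability. This handles the first column. ∎

Let $\Gamma=\{0\}\times\partial\|\theta\|_1$. Its elements agree with $v$ on $T$ and have entries in $[-1,1]$ elsewhere. Define

$$\phi_t(g)=\sqrt\kappa\,\min_{h\in\Gamma}\|g-th\|_{H^{-1}} .$$

**Lemma 4.** *(i) $\displaystyle\inf_{t\ge0,\ \|\omega\|=1}\phi_t(G\omega)\ge(1-o_P(1))\sqrt D$.*

*(ii) If $\hat t$ is $\mathcal F$-measurable and $t^*\le\hat t\le(1+o(1))t^*$ with high probability, then $\phi_{\hat t}(G_0)\le(1+o_P(1))\sqrt D$.*

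*Proof.* The block structure of $H$ gives

$$\phi_t(g)^2=\kappa(g_T-tv_T)^TH_T^{-1}(g_T-tv_T)+\sum_{l\notin T}(|g_l|-t)_+^2 .$$

Since $\kappa\operatorname{tr}H_T^{-1}=s+O(1)$, we obtain $E\phi_t(G_0)^2=D(t)+O(1)$ uniformly in $t$. The function $\phi_t$ is $C$-Lipschitz. Hence $\{E\phi_t(G_0)\}^2=D(t)+O(1)$, and $\phi_t(G_0)$ has sub-Gaussian fluctuations of constant order. Part (ii) follows by conditioning on $\mathcal F$ and using $D((1+\delta)t)\le(1+\delta)^2D(t)$ for $\delta\ge0$.

For (i), we first show that $D/\log p\to\infty$. If $t^2\ge\frac12\log p$, then $D(t)\ge cs\log p$. Otherwise, for large $p$,

$$E(|Z|-t)_+^2\ge P(|Z|>t+1)\ge p^{-1/2},$$

so $D(t)\ge\sqrt p$. The claim follows because $p\ge s\to\infty$.

With high probability, $\|G\|\le2\sqrt p$. On this event, every $t\ge C\sqrt p$ satisfies

$$\phi_t(G\omega)\ge c(t\sqrt s-2\sqrt p)\ge\sqrt p\ge\sqrt D .$$

On the remaining set of pairs $(t,\omega)$, the map $(t,\omega)\mapsto\phi_t(G\omega)$ is $C\sqrt p$-Lipschitz. This set has a $p^{-1/2}$-net with $p^{O(1)}$ points. For each fixed unit vector $\omega$, the vector $G\omega$ is standard Gaussian. Concentration and a union bound over the net therefore give the lower bound $\sqrt D-O_P(\sqrt{\log p})$. ∎

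## Appendix 2. Proof of Theorem 3.1

Consider an admissible fit with $\max_k\|\Delta_k\|_H\le Mr$. The stochastic bounds below come only from Lemmas 1–4 and the size of $G$. They therefore hold uniformly over all such fits and penalties.

*Step 1: a common shift.* If $u$ is orthogonal to the space (5), adding $u$ to every $\hat\beta_k$ changes neither the coefficient differences nor the gaps. Among such shifts, $u=0$ therefore minimizes the finite convex function formed by the loss and $\mathcal P_{\rm Sp}$. Its optimality condition is

$$\sum_kw_k\nabla L_k(\hat\beta_k)+g=\mathbf X^Ta\qquad\text{for some }a\in\mathcal A. \tag{6}$$

Here $g_0=0$ and $g_l=\mathbf 1^T\zeta_l$, with $\zeta_l\in\partial\rho(\hat\theta_{1l},\dots,\hat\theta_{Kl})$.

*Step 2: the sparsity subgradient.* Put $\Lambda=\rho(\mathbf 1)$. A subgradient of a seminorm satisfies $|\zeta_l^Tu|\le\rho(u)$ for all $u$, so $|g_l|\le\Lambda$.

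For $l\in J$, write $d_l=(\hat\theta_{kl}-\theta_l)_{k\le K}$. Since $\zeta_l^T(\theta_l\mathbf 1+d_l)=\rho(\theta_l\mathbf 1+d_l)$, we have

$$\theta_lg_l\ge\Lambda|\theta_l|-2\rho(d_l)\ge\Lambda|\theta_l|-2\Lambda\|d_l\|_\infty .$$

Thus $|g_l-\Lambda v_l|\le2\Lambda\|d_l\|_\infty/|\theta_l|$. By Assumption 2,

$$g=\Lambda h+g',\qquad h\in\Gamma,\qquad\|g'\|\le CM\Lambda\sqrt s\,r. \tag{7}$$

*Step 3: the remaining noise.* The vector $\varepsilon+a$ equals $\varepsilon^\circ$ plus an element of $\mathcal A$. Hence $\varepsilon+a=\tau'Q\omega$ for some $\tau'\ge\tau$ and some unit vector $\omega$. Let $\bar\Delta=\sum_kw_k\Delta_k$. Lemmas 1 and 3 turn (6) into

$$H\bar\Delta=(\tau'G\omega-\Lambda h)+\tau'W\omega-g'+e,\qquad\|e\|=o_P(r). \tag{8}$$

Set $\Xi=\|\tau'G\omega-\Lambda h\|_{H^{-1}}$. Lemmas 4(i) and 2 give

$$\Xi\ge\tau'\kappa^{-1/2}\phi_{\Lambda/\tau'}(G\omega)\ge(1-o_P(1))\,\tau'\sqrt{D/\kappa}\ge(1-o_P(1))\,r. \tag{9}$$

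In particular, $\|\tau'W\omega\|=O_P(\Xi/\sqrt D)=o_P(\Xi)$.

The rows of $G$ indexed by $J$ form a matrix of norm $O_P(\sqrt s)$. Restricting $\tau'G\omega-\Lambda h$ to $J$, and using $s\le D$ and (9), we obtain

$$\Lambda\sqrt s\le C\Xi+O_P(\tau'\sqrt s)=O_P(\Xi).$$

By (7), it follows that $\|g'\|=o_P(\Xi)$. Taking the $H^{-1}$ norm in (8) now yields

$$\|\bar\Delta\|_H\ge(1-o_P(1))\,\Xi-o_P(r)\ge(1-o_P(1))\,r .$$

The last assertion of the theorem follows by taking $M=1$ and using $\|\bar\Delta\|_H\le\max_k\|\Delta_k\|_H$. ∎

## Appendix 3. Proofs of Theorem 3.2 and Proposition 3.1

**Proof of Theorem 3.2.** Theorem 3.1 supplies the lower bound, so only the upper bound is needed. Choose

$$\Lambda=(1+n^{-1/4})\,t^*\sqrt{\kappa/n_{\rm eff}},\qquad\lambda_k=w_k\Lambda .$$

By Lemma 2, $\hat t=\Lambda/\tau$ satisfies the condition of Lemma 4(ii). Since $s\,(t^*)^2\le CD$, we also have $\Lambda\sqrt s\le Cr$.

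*Step 1: a constrained problem.* First impose $\beta_1=\dots=\beta_K=\beta^*+u$ and require all gaps to vanish. By (5), the feasible set is

$$\mathcal U=\{u:Q_1^T\mathbf X(\beta^*+u)=0\}.$$

The quantity $a^{*T}\mathbf Xu$ is constant on $\mathcal U$. Writing $u_-$ for the slope coordinates of $u$, we may therefore minimize

$$f(u)=\sum_kw_k\{L_k(\beta^*+u)-L_k(\beta^*)\}+a^{*T}\mathbf Xu+\Lambda(\|\theta+u_-\|_1-\|\theta\|_1)$$

over $\mathcal U$. The smooth part of $f$ has gradient $-\mathbf X^T\varepsilon^\circ$ at zero.

*Step 2: a quadratic approximation.* Define

$$\Phi(u)=\tfrac12\|u\|_H^2-\tau G_0^Tu+\Lambda\max_{h\in\Gamma}h^Tu .$$

The penalty terms satisfy

$$0\le\|\theta+u_-\|_1-\|\theta\|_1-\max_{h\in\Gamma}h^Tu\le2\sum_{l\in J}(|u_l|-|\theta_l|)_+\le\sum_{l\in J}\frac{u_l^2}{2|\theta_l|}\le C\sqrt s\,\|u\|^2 .$$

Together with Lemmas 1–3, this gives

$$\sup_{\|u\|_H\le3r}|f(u)-\Phi(u)|=o_P(r^2)+O_P(\tau r)+O(r^3)=o_P(r^2). \tag{10}$$

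By convex duality, the minimizer of $\Phi$ is $u^\circ=H^{-1}(\tau G_0-\Lambda h^\circ)$, where $h^\circ$ attains the minimum in $\phi_{\hat t}(G_0)$. Lemmas 2 and 4(ii) then give

$$\|u^\circ\|_H=\tau\kappa^{-1/2}\phi_{\hat t}(G_0)\le(1+o_P(1))\,r .$$

Strong convexity gives

$$\Phi(u)\ge\Phi(u^\circ)+\tfrac12\|u-u^\circ\|_H^2. \tag{11}$$

Equality holds when $u-u^\circ$ is supported on $J$, because the last term of $\Phi$ is linear in those coordinates.

*Step 3: a nearby feasible point.* If $m=0$, set $\tilde u=u^\circ$. Otherwise, note that $u^\circ$ is a function of $\mathcal F$ and $G_0$, and is therefore independent of $G_1$. Since $\|\beta^*+u^\circ\|=O_P(1)$, Lemma 3 gives

$$Q_1^T\mathbf X(\beta^*+u^\circ)=O_P(1).$$

The columns of $Q_1^T\mathbf X$ indexed by $J$ form an $m\times s$ standard Gaussian matrix plus a perturbation of norm $O_P(1)$. Its smallest singular value is $(1+o_P(1))\sqrt s$. Hence there is a vector $d$ supported on $J$ such that

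$$\tilde u=u^\circ+d\in\mathcal U,\qquad\|d\|=O_P(s^{-1/2})=o_P(r).$$

The last equality uses $sr^2\to\infty$.

Fix $\delta\in(0,1)$. By (10), (11) and its equality case, uniformly over $\|u-\tilde u\|_H=\delta r$,

$$f(u)-f(\tilde u)\ge\{\delta^2/2-o_P(1)\}r^2 .$$

By convexity, with high probability $f$ attains its minimum on $\mathcal U$, and every minimizer lies within $\delta r$ of $\tilde u$. As $\delta$ is arbitrary, these minimizers satisfy $\|u\|_H\le(1+o_P(1))r$.

*Step 4: finite hyperparameters.* Before the constraints are imposed, the objective in Step 1 is finite and convex, and the constraints are linear. A Lagrange multiplier vector therefore exists. Once $\lambda_{\rm F}$ and $\lambda_{\rm Sim}$ exceed its largest absolute entry, the constrained problem and (1) have the same minimizers. This threshold is a finite random variable on the event above, so a deterministic sequence can be chosen to exceed it with high probability. This proves (a).

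For (b), take

$$\mathcal P_{\rm F}=\sum_k\sum_{i\in S_k}a_i^*X_i^T\beta_k .$$

Because $a^*\in\mathcal A$, this is a linear function of the gaps. When all $\beta_k$ are equal, the objective is $f$ up to a constant, with no further constraint. The argument then applies with $\tilde u=u^\circ$, and Step 4 is needed only for $\lambda_{\rm Sim}$. ∎

**Proof of Proposition 3.1.** Choose $y\in\mathcal Y$, and put

$$d=\bar X_{1y}-\bar X_{2y},\qquad\nu^2=|S_{1y}|^{-1}+|S_{2y}|^{-1}.$$

Conditioning on the outcomes shows that $\|d\|=O_P(\nu\sqrt p)$. The central limit theorem shows that $d^T\beta^*/\nu$ converges to a centered normal law with variance $\gamma^2\operatorname{Var}(z\mid y)>0$. Every $\beta$ with $d^T\beta=0$ satisfies $\|\beta-\beta^*\|\ge|d^T\beta^*|/\|d\|$, which proves the claim. ∎

## Appendix 4. Proof of Theorem 3.3

*Step 1: the large groups.* Let $\Psi(\beta)=E\{\sigma(X^T\beta)X\}$. We first show that

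$$\sup_\beta\Big\|\frac1{n_k}\sum_{i\in S_k}\sigma(X_i^T\beta)X_i-\Psi(\beta)\Big\|=O_P\Big(\sqrt{\frac{p\log n_k}{n_k}}\Big). \tag{12}$$

The function $x\mapsto\sigma(X^T\beta)$ is a mixture of indicators of half-spaces, so it suffices to treat those indicators. Symmetrization with independent standard Gaussian multipliers $\xi_i$ bounds the expected supremum by

$$\frac C{n_k}\,E\max_B\Big\|\sum_{i\in B}\xi_iX_i\Big\|.$$

Here $B$ ranges over the subsets of $S_k$ cut out by half-spaces, of which there are at most $(n_k+1)^{p+1}$ by Sauer's lemma. Given the design, each norm has mean at most the Frobenius norm $\|\mathbf X_k\|_{\rm Fr}$ and is $\|\mathbf X_k\|$-Lipschitz in $\xi$. The expected maximum is thus at most $\|\mathbf X_k\|_{\rm Fr}+C\|\mathbf X_k\|\sqrt{p\log n_k}$. This proves (12).

By Gaussian integration by parts, the slope part of $\Psi(\hat\beta_k)$ is $\kappa_k\hat\theta_k$ for a scalar $\kappa_k\in[0,1/4]$. Hence, for $k<K$ and $l\ge1$,

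$$\nabla_lL_k(\hat\beta_k)-\nabla_lL_k(\beta^*)=\kappa_k\hat\theta_{kl}-\kappa\theta_l+e_{kl},\qquad\|e_k\|=o_P(\sqrt{s/n}), \tag{13}$$

uniformly over all fits. For the minority, the first claim of Lemma 1 gives

$$\|\nabla L_K(\hat\beta_K)-\nabla L_K(\beta^*)\|\le C\|\Delta_K\|. \tag{14}$$

*Step 2: coordinates with a common sign pattern.* The optimality conditions for the penalties (2) are

$$K^{-1}\nabla L_k(\hat\beta_k)-\sum_{i\in S_k}a_iX_i+\lambda_kg_k+\lambda_{\rm Sim}\sum_{j\ne k}h_{kj}=0 .$$

Here $a\in\mathcal A$, $g_k\in\{0\}\times\partial\|\hat\theta_k\|_1$, and $h_{kj}=-h_{jk}$ is a subgradient of the $L_1$ norm at $\hat\beta_k-\hat\beta_j$.

Consider $l\in J$ with $\hat\theta_{Kl}\ne0$. Its *pattern* $P$ records the signs of $\hat\theta_{Kl}$ and of $\hat\theta_{Kl}-\hat\theta_{kl}$ for $k<K$. There are at most $3^K$ patterns. Each determines the cluster $\mathcal C=\{k:\hat\theta_{kl}=\hat\theta_{Kl}\}$, which contains $K$.

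Sum the $l$th optimality conditions over $k\in\mathcal C$. The similarity terms within $\mathcal C$ cancel. The remaining similarity and sparsity terms sum to a number $d_P$ that depends on $l$ only through $P$. Let $\varepsilon^{\mathcal C}$ equal $\varepsilon+a$ on the groups in $\mathcal C$ and zero elsewhere. Substituting $\hat\theta_{kl}=\theta_l+\Delta_{Kl}$ in (13), and using (14), we obtain

$$(\mathbf X^T\varepsilon^{\mathcal C})_l=\alpha_{\mathcal C}\theta_l+d_P+e_{\mathcal C,l},\qquad\|e_{\mathcal C}\|\le C\|\Delta_K\|+o_P(\sqrt{s/n}). \tag{15}$$

The scalar $\alpha_{\mathcal C}$ and the vector $e_{\mathcal C}$ depend on the fit and on $\mathcal C$, but not on $l$.

*Step 3: few coordinates can have a small remainder.* The vector $a$ is constant on cells, so it cannot remove the minority's within-cell variation. The moment calculation in Lemma 2 therefore gives, uniformly in $a$ and $\mathcal C$,

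$$\|\varepsilon^{\mathcal C}\|^2\ge(1+o_P(1))\frac{\kappa R^2}{K^2n}. \tag{16}$$

Every $\varepsilon^{\mathcal C}$ belongs to one $\mathcal F$-measurable space of dimension at most $3K$. This space is spanned by the restrictions of $\varepsilon$ to the groups and by the cell indicators. Apply the Gaussian construction of Lemma 3 to an orthonormal basis of it. We obtain a single $p\times3K$ standard Gaussian matrix $\tilde G$ such that the slope part of every $\mathbf X^T\varepsilon^{\mathcal C}$ equals

$$\|\varepsilon^{\mathcal C}\|\,\tilde G\omega+\text{a multiple of }\theta$$

for some unit vector $\omega$.

Set $\eta=3^{-K}/8$, and let $\tilde G_l$ denote row $l$ of $\tilde G$. The slabs

$$\{(g,x):|g^T\omega-\alpha x-d|\le\eta\},\qquad\|\omega\|=1,\quad\alpha,d\in\mathbb R,$$

form a class whose VC dimension depends only on $K$. Each of the independent points $(\tilde G_l,\theta_l)$, $l\in J$, falls in a given slab with probability at most $\eta$. With high probability, no slab contains more than $2\eta s$ of them. By (15), all patterns together then account for at most $s/4$ indices with $|e_{\mathcal C,l}|\le\eta\|\varepsilon^{\mathcal C}\|$.

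We may assume that $\|\Delta_K\|^2\le s/n$, since otherwise the conclusion holds. At most $s\|\Delta_K\|^2/c_0^2=o(s)$ indices in $J$ then have $\hat\theta_{Kl}=0$. So at least $s/2$ indices satisfy $|e_{\mathcal C,l}|>\eta\|\varepsilon^{\mathcal C}\|$ for their own cluster. By (16),

$$\sum_{\mathcal C}\|e_{\mathcal C}\|^2\ge c\,s/n .$$

There are at most $2^{K-1}$ clusters. The bound in (15) thus forces $\|\Delta_K\|^2\ge c\,s/n$, with a smaller constant $c$. Equivalence of the norms completes the proof. ∎
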